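# The Minimax Value of a Working Model in Heterogeneous Treatment Effect Estimation with an Instrumental Variable

Claude

*Autonomous unpublished manuscript*

## Abstract

Multiply robust learners of the Conditional Average Treatment Effect (CATE) combine an instrumental variable with several working models, and are consistent when certain combinations of these models are correct. Such guarantees are silent about the combinations that fall short. In this paper, we ask what each combination is worth. We consider $n$ subjects in $K\ge n$ strata, with a smooth CATE and nuisance functions that vary arbitrarily across strata. We determine the minimax rate, up to constants, for all 256 subsets of the eight nuisance functions used in the direct learning framework of Zhang and Qiao. If none is known, consistent estimation is possible exactly when $K=o(n^{4/3})$. Knowing the treatment regression in one instrument arm moves the boundary to $n^{3/2}$. Knowing the average of the two regressions, the main effect, moves it to $n^2$ and gives the same rate as knowing the instrument propensity score. An outcome regression on its own gives a rate with an elbow. We also obtain the minimax rates when a main effect is only approximately correct, and when one of two main effects is correct but we are not told which.

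## 1 Introduction

Under unmeasured confounding, an instrumental variable (IV) can identify the CATE as a conditional Wald ratio (Wang and Tchetgen Tchetgen, 2018). Estimators of this ratio rely on several nuisance functions, any of which may be much more complicated than the effect. An analyst may know a few of them from the study design, from external records, or from a trusted model. It is then natural to ask which ones are worth knowing.

The robustness literature gives sufficient combinations. Examples include Okui et al. (2012), Wang and Tchetgen Tchetgen (2018), Syrgkanis et al. (2019) and Frauen and Feuerriegel (2022). Zhang and Qiao (2024) give a particularly long list. Besides a preliminary CATE estimate, their direct learners use eight functions: the instrument propensity score, the first stage, the treatment and outcome regressions in each instrument arm, and two *main effects*. Following Meng and Qiao (2022), a main effect is the unweighted average of the regressions in the two arms. Zhang and Qiao build three residualizations, from either arm or from the main effects. They show that the three coincide at the truth, and they list six scenarios that give consistency. This leaves open what can be learned outside those scenarios, and whether a main effect is more informative than the regression in one arm.

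Much is known about the limits of related problems. Without unmeasured confounding, Kennedy et al. (2024) derived minimax rates for the CATE and observed that they depend on which outcome regression is smooth. With $K$ strata and a homogeneous effect, Zeng et al. (2024) obtained mean squared error of order $1/n+K/n^2$. In a Gaussian IV model without controls, Mikusheva and Sun (2022) proved that consistency requires the concentration parameter to outgrow the square root of the number of instruments. Closest to our setting are the leave-out estimators of Kolesár (2013), Chao et al. (2023) and Boot and Nibbering (2024), which extend jackknife IV (Angrist et al., 1999) to many controls. Boot and Nibbering allow the direction of the first stage to differ between strata, a possibility emphasized by Słoczyński (2020), and assume two subjects per arm in every stratum. We know of no matching lower bound for sparsely populated strata, and of no comparison of the nuisance functions in this setting.

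In this paper, we find the minimax rate for every subset of the eight functions. Most rates are governed by an effective sample size $n^k/K^{k-1}$, where $k\in\{1,2,3,4\}$ is the number of subjects from one stratum needed to learn about the effect. Four subjects are needed when nothing is known. The treatment regression in one arm lowers the number to three, and so does the marginal treatment regression. The main effect of the treatment lowers it to two, through a simple estimator that uses a subject in the opposite arm as the instrument. When only one outcome function is known, the rate has two regimes.

Section 2 sets up the problem and Section 3 constructs the estimators. Section 4 states the minimax rates, and Section 5 treats working models that may be wrong. Section 6 discusses limitations. All proofs are in the Appendix.

## 2 Notations and Preliminaries

We observe $n\ge4$ independent copies of $O=(X,Z,A,Y)$. The instrument $Z$ and the treatment $A$ take values in $\{+1,-1\}$. The outcome is $Y=Y(A)$, where $|Y(a)|\le1$, and $U$ is an unobserved confounder. The CATE is $\Delta(x)=\mathbb E[Y(1)-Y(-1)\mid X=x]$, and we write $\theta=\Delta/2$. We use the identifying conditions of Zhang and Qiao (2024).

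**Assumption 1.** The potential outcomes do not depend on the instrument, $Y(a)\perp (Z,A)\mid X,U$ for $a=\pm1$, and $Z\perp U\mid X$. The difference $\mathbb E[A\mid Z=1,X,U]-\mathbb E[A\mid Z=-1,X,U]$ does not depend on $U$.

Let $\pi_z(x)=\mathrm P[Z=z\mid X=x]$ and $v=\pi_1\pi_{-1}$. For $R\in\{A,Y\}$, define
$$\mu_z^R(x)=\mathbb E[R\mid Z=z,X=x],\qquad m^R=\frac{\mu_1^R+\mu_{-1}^R}{2},\qquad d^R=\frac{\mu_1^R-\mu_{-1}^R}{2}.$$
The functions $m^A$ and $m^Y$ are the main effects, and $\delta=d^A$ is the first stage. Under Assumption 1, the conditional Wald identity (Wang and Tchetgen Tchetgen, 2018; Zhang and Qiao, 2024, Proposition 1) states that
$$d^Y=\theta\,\delta. \tag{1}$$

**Assumption 2.**

- **a.** $X$ is uniform on the grid $\{1/J,\dots,J/J\}^p$, which has $K=J^p\ge n$ points, called strata.
- **b.** $\pi_{\pm1}\ge\kappa$ and $|\delta|\ge\kappa$ in every stratum, for a fixed $\kappa\in(0,1/100]$.
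- **c.** $|\Delta(x)-\Delta(x')|\le L\|x-x'\|_\infty^\gamma$ for fixed $L>0$ and $\gamma\in(0,1]$. We also allow $\gamma=\infty$, which means that $\Delta$ is constant.

The instrument is thus strong in every stratum, but its direction is unspecified. No smoothness is imposed on the nuisance functions.

We represent a set of correct working models by a subset
$$\mathcal W\subseteq\{\pi,\ \delta,\ \mu_1^A,\ \mu_{-1}^A,\ m^A,\ \mu_1^Y,\ \mu_{-1}^Y,\ m^Y\}$$
whose true values are supplied to the estimator. We say that $\delta$ is known if $\mathcal W$ contains $\delta$ or at least two of $\mu_1^A,\mu_{-1}^A,m^A$. Likewise, $d^Y$ is known if $\mathcal W$ contains at least two outcome functions. For a given stratum $x_0$, the minimax risk is
$$\mathcal R(\mathcal W)=\inf_{\hat\Delta}\ \sup_P\ \big(\mathbb E_P[(\hat\Delta-\Delta(x_0))^2]\big)^{1/2},$$
where $P$ ranges over the distributions satisfying Assumptions 1 and 2.

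Put $\lambda=n/K$ and $q=p/\gamma$, so that $q=0$ for a constant effect. Define
$$N_k=K\lambda^k=\frac{n^k}{K^{k-1}},\qquad r_k=\min\{1,N_k^{-1/(2+q)}\},$$
$$\bar r_k=\min\{1,N_k^{-1/(4+q)}\},\qquad r_k^*=\min\{r_4,\bar r_k\}.$$
The constants in $\lesssim$ and $\asymp$ depend only on $p,\gamma,L,\kappa$.

## 3 Learning from Subjects in the Same Stratum

### 3.1 Unbiased Kernels

A kernel of order $k$ is a uniformly bounded function $g$ of $k$ observations from one stratum $x$. We write $\bar g(x)$ for its conditional mean. The product $g\otimes g'$ evaluates two kernels on disjoint observations, so orders add and means multiply.

**Lemma 1.** *Let $R,R'\in\{A,Y\}$ and $z=\pm1$.*

1. *The kernel $D^R=\frac12\mathbf 1[Z_1=1,Z_2=-1](R_1-R_2)$ has mean $vd^R$.*
2. *Each of the following kernels of order one, denoted by $S_z^R$, has mean $\pi_zd^R$:*
$$\frac{\pi_zZR}{2\pi_Z},\qquad \mathbf 1[Z=z]\,d^R,\qquad z\mathbf 1[Z=z](R-m^R),\qquad \frac z2\mathbf 1[Z=z](R-\mu_{-z}^R).$$
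3. *The kernel $M^{R,R'}=\frac12\sum_z z\,S_{-z}^R(O_1)\mathbf 1[Z_2=z]R_2'$ has mean $vd^Rd^{R'}$.*
4. *For any function $\tilde m$ with values in $[-1,1]$, the kernel $H=Z(A-\tilde m)$ has mean $\delta+(\pi_1-\pi_{-1})(m^A-\tilde m)$.*

Let $\mathcal Z^R$ be the set of arms $z$ for which one of the four forms of $S_z^R$ can be computed from $\mathcal W$. Knowing $\pi$, $d^R$ or $m^R$ gives both arms, whereas $\mu_{-z}^R$ gives only the arm $z$. The distinction matters because $M^{R,R'}$ needs both arms.

Each row of Table 1 gives two kernels $g^A$ and $g^Y$. By Lemma 1 and (1), they satisfy $\bar g^Y=\theta\bar g^A$.

**Table 1.** Pairs of kernels.

| Row | Requirement | $g^R$ | Order | $\bar g^A$ |
|---|---|---|---|---|
| a | none | $D^A\otimes D^R$ | 4 | $v^2\delta^2$ |
| b | $z\in\mathcal Z^A$ | $S_z^A\otimes D^R$ | 3 | $\pi_zv\delta^2$ |
| c | $\mathcal Z^A=\{\pm1\}$ | $M^{A,R}$ | 2 | $v\delta^2$ |
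| d | $z\in\mathcal Z^A\cap\mathcal Z^Y$ | $S_z^A\otimes S_z^R$ | 2 | $\pi_z^2\delta^2$ |
| e | sign of $\delta$ known | $\operatorname{sign}(\delta)D^R$ | 2 | $v\lvert\delta\rvert$ |
| f | sign of $\delta$ known, $z\in\mathcal Z^A\cap\mathcal Z^Y$ | $\operatorname{sign}(\delta)S_z^R$ | 1 | $\pi_z\lvert\delta\rvert$ |
| g | $d^Y$ known | $\operatorname{sign}(d^Y)D^R$ | 2 | $\operatorname{sign}(\theta)v\lvert\delta\rvert$ |
| h | $d^Y$ known, $z\in\mathcal Z^A$ | $\operatorname{sign}(d^Y)S_z^R$ | 1 | $\operatorname{sign}(\theta)\pi_z\lvert\delta\rvert$ |
| i | $z\in\mathcal Z^Y$ | $S_z^Y\otimes D^R$ | 3 | $\theta\pi_zv\delta^2$ |
| j | $\mathcal Z^Y=\{\pm1\}$ | $M^{Y,R}$ | 2 | $\theta v\delta^2$ |

Up to the weights on the strata, row a is the saturated leave-out construction studied by Boot and Nibbering (2024). Row d is a form of jackknife IV, and rows e and f are familiar IV moments.

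### 3.2 Conditional Average Treatment Effect Estimation

For $\varepsilon\in(0,1]$, let $B=\{x:\|x-x_0\|_\infty\le\varepsilon^{1/\gamma}\}$. Given a pair of kernels of order $k$, set
$$T^R=\frac{K^k(n-k)!}{|B|\,n!}\sum_{i_1,\dots,i_k\text{ distinct}}\mathbf 1[X_{i_1}=\dots=X_{i_k}\in B]\;g^R(O_{i_1},\dots,O_{i_k}).$$
The *ratio estimator* is $\hat\Delta=2\hat\theta$, where $\hat\theta$ is $T^Y/T^A$ clipped to $[-1,1]$, and $\hat\theta=0$ if $T^A=0$. It uses $\varepsilon=r_k$. The last four rows of Table 1 need a modification.

- In rows g and h, we also clip $\hat\theta$ so that $|\hat\theta|\le|d^Y(x_0)|/\kappa$.
- In rows i and j, we use $\varepsilon=\bar r_k$ and set $\hat\theta=0$ whenever $|T^A|\le\varepsilon$.

**Lemma 2.** *Suppose Assumptions 1 and 2 hold. If a pair of kernels of order $k\le4$ satisfies $\bar g^A\gtrsim1$ and $|\bar g^Y-\theta\bar g^A|\le\eta$, then its ratio estimator has root mean squared error $\lesssim r_k+\eta$. The error is $\lesssim r_k$ in rows a–h of Table 1, and $\lesssim\bar r_k$ in rows i and j.*

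When $m^A$ is known, row c is especially simple. Before clipping,
$$\hat\Delta=2\,\frac{\sum\,\{A_i-m^A(X_i)\}\,Y_j}{\sum\,\{A_i-m^A(X_i)\}\,A_j}, \tag{2}$$
where both sums run over the ordered pairs with $X_i=X_j\in B$ and $Z_i\ne Z_j$. The two orderings of a pair are equally likely, whatever the propensity score. Centering at the main effect gives their residuals the opposite means $\delta$ and $-\delta$, so the baseline level of the outcome cancels.

## 4 Minimax Rates

Our main result is that the estimators of Section 3 cannot be improved for any $\mathcal W$.

**Theorem 1.** *If $\pi\notin\mathcal W$, then $\mathcal R(\mathcal W)$ is of the order given below. Rows list the treatment functions in $\mathcal W$, and columns list the outcome functions.*

| | none | $\mu_1^Y$ only | $\mu_{-1}^Y$ only | $m^Y$ only | $d^Y$ known |
|---|---|---|---|---|---|
| none | $r_4$ | $r_3^*$ | $r_3^*$ | $r_2^*$ | $r_2$ |
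| $\mu_1^A$ only | $r_3$ | $r_2$ | $r_3$ | $r_2$ | $r_1$ |
| $\mu_{-1}^A$ only | $r_3$ | $r_3$ | $r_2$ | $r_2$ | $r_1$ |
| $m^A$ only | $r_2$ | $r_2$ | $r_2$ | $r_2$ | $r_1$ |
| $\delta$ known | $r_2$ | $r_1$ | $r_1$ | $r_1$ | $0$ |

*If $\pi\in\mathcal W$, then $\mathcal R(\mathcal W)$ is of order $r_2$, $r_1$ or $0$, according as neither, exactly one or both of $\delta$ and $d^Y$ are known.*

The rate $r_1=n^{-\gamma/(2\gamma+p)}$ is that of ordinary nonparametric regression. The combinations $\{\delta,\pi\}$ and $\{\delta,m^Y\}$ in Theorem 2 of Zhang and Qiao (2024) have this rate. Each of the three pairs behind their residualizations, $(\mu_1^Y,\mu_1^A)$, $(\mu_{-1}^Y,\mu_{-1}^A)$ and $(m^Y,m^A)$, has rate $r_2$. Once the outcome function is removed, only the main effect keeps that rate.

Two other kinds of side information are of interest. One is the marginal regression $\mathbb E[A\mid X]$, which residual-on-residual learners use for centering (Syrgkanis et al., 2019; Nie and Wager, 2021). The other is the direction of the instrument.

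**Proposition 1.**

1. *If only $\mathbb E[A\mid X]$ is supplied, the minimax risk is of order $r_3$.*
2. *Suppose that the sign of $\delta$ is supplied together with $\mathcal W$, and that $\delta$ and $d^Y$ are not both known. The minimax risk is of order $r_1$ if $\mathcal Z^A\cap\mathcal Z^Y\neq\emptyset$, and of order $r_2$ otherwise.*

By the first part, the main effect is strictly more informative than the marginal regression. By the second, all rates slower than $r_2$ come from the unknown direction of the instrument. Table 2 displays the results for a constant effect. Its last column is valid for every $\gamma$.

**Table 2.** Minimax mean squared error for a constant effect, before truncation at one.

| Supplied | Mean squared error | Uniform consistency is possible iff |
|---|---|---|
| nothing | $K^3/n^4$ | $K=o(n^{4/3})$ |
| one $\mu_z^Y$ | $\min\{K^3/n^4,\ K/n^{3/2}\}$ | $K=o(n^{3/2})$ |
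| one $\mu_z^A$, or $\mathbb E[A\mid X]$ | $K^2/n^3$ | $K=o(n^{3/2})$ |
| $m^Y$ | $\min\{K^3/n^4,\ K^{1/2}/n\}$ | $K=o(n^2)$ |
| one of $m^A$, $\delta$, $\pi$ | $K/n^2$ | $K=o(n^2)$ |
| $\delta$ and $\pi$ | $1/n$ | always |

Knowing $m^Y$ does not improve the rate until $K$ passes $n^{6/5}$, and yet it extends consistency to all $K=o(n^2)$. For $\mu_z^Y$, the elbow is at $n^{5/4}$. An outcome residual carries information about the direction of the instrument only in proportion to $\theta$, so it helps little when the effect is small.

## 5 Robustness Properties

We now allow the working main effects $\tilde m^A$ and $\tilde m^Y$ to be wrong. They are fixed functions with values in $[-1,1]$. The supremum in the minimax risk runs over both $P$ and the working models, subject to the stated condition.

**Theorem 2.** *Suppose the estimator is given a number $\eta\in[0,\kappa/2]$ and a function $\tilde m^A$ with $\|\tilde m^A-m^A\|_\infty\le\eta$. The minimax risk is of order $\min\{r_3,\ r_2+\eta\}$.*

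Estimator (2) is therefore rate optimal as long as $\eta\lesssim r_3$. A working model whose error does not tend to zero is also useful, since it still improves $r_4$ to $r_3$.

Either main effect, when known to be correct, permits consistent estimation for all $K=o(n^2)$. One might hope for a doubly robust estimator that covers this range whenever one of the two is correct. The next theorem rules this out.

**Theorem 3.** *Suppose the estimator is given $\tilde m^A$ and $\tilde m^Y$, and that $\tilde m^A=m^A$ or $\tilde m^Y=m^Y$. The minimax risk is of order $\max\{r_3,r_2^*\}$. In particular, a uniformly consistent estimator exists if and only if $K=o(n^{3/2})$.*

## 6 Conclusions

We have determined what every subset of the eight nuisance functions is worth for CATE estimation with many strata. The main effect of the treatment is worth as much as the propensity score or the first stage, and more than the arm-specific or marginal regressions.

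The results have some limitations. Apart from Theorem 2, a correct working model is treated as exact. We have not considered Hölder exponents above one, other than the constant case. The bound $\kappa\le1/100$ is used only in the lower bounds and has not been optimized. Some restriction on instrument strength is needed: if $|\delta|$ is bounded below by a constant larger than $1/2$, then $|m^A|\le1-|\delta|$ shows that $H\otimes D^R$ with $\tilde m=0$ attains $r_3$ without any working model. Finally, Theorem 3 gives the cost of robustness for one pair of models, and the cost for a general collection of subsets remains open.

## Appendix A Proofs for Section 3

**Proof of Lemma 1.** Condition on the instruments and use $\mu_z^R=m^R+zd^R$. This gives parts 1, 2 and 4 directly. The mean in part 3 is $\frac12\sum_z z\,\pi_{-z}d^R\,\pi_z\mu_z^{R'}=vd^Rd^{R'}$. ∎

**Proof of Lemma 2.** The estimators are bounded, so we may assume $N_k\ge1$. Write $\theta_0=\theta(x_0)$. Then $|\theta-\theta_0|\le L\varepsilon$ on $B$, and $|B|\ge K\varepsilon^q$.

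The mean of $T^R$ is the average of $\bar g^R$ over $B$. The symmetrized kernel of this U-statistic is bounded in absolute value by a constant times $K^k|B|^{-1}\mathbf 1[X_1=\dots=X_k\in B]$. Its conditional mean given $j$ arguments therefore has second moment $\lesssim K^j/|B|$. The variance formula of Hoeffding (1948) gives
$$\operatorname{Var}(T^R)\lesssim\sum_{j=1}^k\frac{K^j}{n^j|B|}\lesssim\frac1{N_k\varepsilon^q}. \tag{3}$$
Let $F=|T^A-\mathbb ET^A|+|T^Y-\mathbb ET^Y|$. By (3), $\mathbb EF^2\lesssim\varepsilon^2$ when $\varepsilon=r_k$, and $\mathbb EF^2\lesssim\varepsilon^4$ when $\varepsilon=\bar r_k$. All the clipping intervals contain $\theta_0$, so clipping cannot increase the error.

*The general claim and rows a–f.* Here $|\mathbb ET^A|\ge c$ for a constant $c>0$, and
$$|T^Y-\theta_0T^A|\lesssim F+\varepsilon+\eta. \tag{4}$$
On the event $|T^A|\ge c/2$, this bounds $|\hat\theta-\theta_0|$ up to a constant. The complementary event has probability $\lesssim\varepsilon^2$ by Chebyshev's inequality.

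*Rows g and h.* If $|\theta_0|>L\varepsilon$, then $\theta$ has constant sign on $B$. Hence $|\mathbb ET^A|\gtrsim1$ and the preceding argument applies. Otherwise $|\hat\theta|\le|\theta_0|/\kappa\le L\varepsilon/\kappa$, and the error is $\lesssim\varepsilon$.

*Rows i and j.* Here $\bar g^A=\omega\theta$ and $\bar g^Y=\omega\theta^2$, with $c\le\omega\le1$. Consequently,
$$c|\theta_0|\le|T^A|+F+L\varepsilon,\qquad |T^Y-\theta_0T^A|\le F+L\varepsilon(|\theta_0|+L\varepsilon).$$
If $|T^A|\le\varepsilon$, the first inequality bounds the error by a constant times $\varepsilon+F$. If $|T^A|>\varepsilon$, substitute the first inequality into the second and divide by $|T^A|$. This gives $|\hat\theta-\theta_0|\lesssim\varepsilon+F/\varepsilon$. The claim follows from $\mathbb EF^2\lesssim\varepsilon^4$. ∎

## Appendix B Technical Details for the Lower Bounds

We use the method of fuzzy hypotheses (Tsybakov, 2009), localized as in Kennedy et al. (2024). Moments are matched within strata, as in Wu and Yang (2016) and Zeng et al. (2024).

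Call a vector $(\pi_z,\mu_z^A,\mu_z^Y)_{z=\pm1}$ *admissible* if
$$\pi_z\ge\tfrac14,\qquad |\mu_z^A|,|\mu_z^Y|\le\tfrac14,\qquad |\delta|\ge\tfrac1{100},\qquad |\theta|\le\tfrac18,$$
where $\pi_1+\pi_{-1}=1$ and $\theta=d^Y/\delta$. Put $\alpha_z=\pi_z\mu_z^A$ and $\beta_z=\pi_z\mu_z^Y$.

**Lemma 3.** *For every admissible vector, there is a distribution within a stratum that satisfies Assumption 1, has CATE $2\theta$, and has observed law*
$$\mathrm P[Z=z,A=a,Y=y]=\frac{\pi_z+a\alpha_z+y\beta_z}{4}\ge\frac1{32},\qquad z,a,y=\pm1. \tag{5}$$

**Proof.** The number $b=\mu_z^Y-\theta\mu_z^A$ does not depend on $z$, and $|b|\le9/32$. Let $U$ be a fair sign independent of $Z$, and let $\mathbb E[A\mid Z=z,U]=\mu_z^A+U/2$. Given $U$, draw $Y(a)\in\{\pm1\}$ independently of $(Z,A)$ with mean
$$\theta a+2U(ba-\theta).$$
This mean is at most $15/16$ in absolute value. Assumption 1 holds and the CATE is $2\theta$. Averaging over $U$ gives $\mathbb E[Y\mid Z=z]=\theta\mu_z^A+b=\mu_z^Y$ and $\mathbb E[AY\mid Z=z]=\theta-\theta=0$, which proves (5). ∎

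For a prior on admissible vectors, a *moment of order $l$* is the expectation of a product of $l$ factors chosen from $\pi_{\pm1},\alpha_{\pm1},\beta_{\pm1}$.

A *family* consists of priors $\Pi_e^+$ and $\Pi_e^-$, indexed by a small $e\ge0$, under which $\theta$ equals a constant $\theta^\pm(e)$. We require that $\theta^\pm$ be Lipschitz with an absolute constant and that $\theta^+(e)-\theta^-(e)\gtrsim e$. Let $G_l(e)$ be the largest absolute difference between corresponding moments of order $l$ under the two priors.

**Lemma 4.** *Let $K^{-1/(2+q)}\le\varepsilon\le1$. Suppose that a family is defined for $0\le e\le c_0\varepsilon$, with $c_0>0$ an absolute constant, and satisfies*
$$\sum_{l\ge1}\frac{(144\lambda)^l}{l!}\,G_l(e)^2\lesssim\frac{e^2}{K\varepsilon^{2+q}}. \tag{6}$$
*Suppose also that the supplied functions take the same values throughout the family. Then the minimax risk is $\gtrsim\varepsilon$. This holds even if all strata are required to come from priors of the same sign.*

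**Proof.** For a small constant $c$, let
$$e(x)=c\varepsilon\,\big(1-\|x-x_0\|_\infty/\varepsilon^{1/\gamma}\big)_+,$$
or $e(x)=c\varepsilon$ if $\gamma=\infty$. Under the hypothesis $\pm$, draw the vector of each stratum independently from $\Pi^\pm_{e(x)}$ and apply Lemma 3. Since $|e(x)-e(x')|\le c\|x-x'\|_\infty^\gamma$, Assumption 2 holds for small $c$. The two values of $\Delta(x_0)$ differ by $\gtrsim c\varepsilon$.

Given $X_1,\dots,X_n$, the strata are independent under either mixture. Consider a stratum $x$ with $l$ subjects. By (5), each of its $8^l$ data configurations has probability at least $32^{-l}$, and the two probabilities differ by at most $(3/4)^lG_l(e(x))$. The $\chi^2$ divergence, and hence the Kullback–Leibler divergence, is at most $144^lG_l(e(x))^2$.

A stratum has $l$ subjects with probability at most $\lambda^l/l!$. Only strata in $B$ contribute, and $|B|\le3^pK\varepsilon^q$ because $K\varepsilon^q\ge1$. By (6), the total divergence is $\lesssim c^2$. For small $c$, Pinsker's inequality bounds the total variation distance by $1/2$. Under one of the two mixtures, any estimator then errs by at least half the separation with probability at least $1/4$. ∎

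We say that a family has *order $k$* if $G_l(e)=0$ for $l<k$ and $G_l(e)\le C^le$ for all $l$, with $C$ an absolute constant. The left side of (6) is then $\lesssim\lambda^ke^2$. Thus Lemma 4 applies whenever $K^{-1/(2+q)}\le\varepsilon\le r_k$, and in particular to $\varepsilon=r_k$.

The bound $G_l(e)\le C^le$ is automatic if $|\theta^+(e)-\theta^-(e)|\lesssim e$ and the vector is a uniformly Lipschitz function of $\theta$, given auxiliary variables with a fixed law. This is because every factor is bounded by one.

## Appendix C Proofs for Sections 4 and 5

Throughout, $\sigma=1/80$ and $\pi_z=(1+zt)/2$, where $t$ is random. The fair signs $\xi$ and $\xi'$ are independent of each other and of $t$. We write $w=\pi_1$ and $\mu_0^R=m^R$, so that $\mu_s^R=m^R+sd^R$ for $s\in\{1,0,-1\}$. The vectors below are admissible once $c_0$ is small enough. We will repeatedly use the identity
$$\pi_z\,(z-1/t)=(t-1/t)/2, \tag{7}$$
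whose right side is odd in $t$.

**Proof of Theorem 1.** The upper bounds follow from Lemma 2 and the following rows of Table 1.

- For $r_4$, use row a. For $r_3$, use row b.
- For $r_2$, use row c, d or g. For $r_1$, use row f or h.
- For $r_3^*$, use whichever of rows a and i has the better rate. For $r_2^*$, do the same with rows a and j.

If $\delta$ and $d^Y$ are both known, (1) determines the CATE.

The risk cannot increase when $\mathcal W$ grows, and relabeling the instrument arms leaves $\theta$ unchanged. For the lower bounds, it therefore suffices to treat the maximal sets for each rate, up to this relabeling.

*Step 1: the rates $r_1$ and $r_2$.* Let $\theta=\theta_*\pm e$ with $\theta_*=1/16$, and let $s,s'\in\{1,0,-1\}$. Consider the following families, in which $t=\pm1/2$ denotes a fair choice.

| Order | Functions held fixed | $t$ | $\mu_z^A$ | $\mu_z^Y$ |
|---|---|---|---|---|
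| 1 | $\pi$, $\mu^Y_{s'}$, all treatment functions | $0$ | $z\sigma$ | $(z-s')\sigma\theta$ |
| 1 | $\pi$, $\mu_s^A$, all outcome functions | $0$ | $(z-s)\sigma\theta_*/\theta$ | $z\sigma\theta_*$ |
| 2 | $\pi$, $\mu_s^A$, $\mu_{s'}^Y$ | $0$ | $(z-s)\sigma\xi$ | $(z-s')\sigma\theta\xi$ |
| 2 | all treatment functions | $\pm1/2$ | $z\sigma$ | $(z-1/t)\sigma\theta$ |
| 2 | all outcome functions | $\pm1/2$ | $(z-1/t)\sigma\theta_*/\theta$ | $z\sigma\theta_*$ |

In the last three lines, the moments of order one do not depend on $\theta$. This follows from $\mathbb E\xi=0$ in the third line and from (7) in the other two. Every set with claimed rate $r_1$ or $r_2$ is contained in a listed set of the corresponding order.

*Step 2: the rate $r_3$.* It suffices to treat $\mathcal W=\{\mu_1^A,\mu_{-1}^Y\}$. Keep $\theta=\theta_*\pm e$, and let $w$ be uniform on $\{1/4,1/2,3/4\}$. The functions $w^j(1-w)^{2-j}$, $j=0,1,2$, are linearly independent on this set. Hence there is a unique function $g_\theta$ on it such that
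$$\theta^j\,\mathbb E[w^j(1-w)^{2-j}g_\theta(w)]=\theta_*^j\,\mathbb E[w^j(1-w)^{2-j}],\qquad j=0,1,2. \tag{8}$$
It is smooth in $\theta$ and equals one at $\theta_*$. Set
$$\delta=\sigma\xi\,g_\theta(w)^{1/2},\qquad \mu_z^A=(z-1)\delta,\qquad \mu_z^Y=(z+1)\theta\delta.$$
Both supplied functions vanish. Moreover, $\alpha_1=\beta_{-1}=0$, $\alpha_{-1}=-2(1-w)\delta$ and $\beta_1=2\theta w\delta$.

Consider a moment of order at most two. If it has no $\alpha$ or $\beta$ factor, it does not depend on $\theta$. If it has one, it vanishes. If it has two, it is constant by (8). The family has order three.

*Step 3: the rate $r_4$.* Let $\theta=\pm e$, and let $t$ be uniform on $\{\pm1/4,\pm1/2\}$. Let $h=h(t)$ be the odd function with $h(1/4)=-35/2$ and $h(1/2)=103/16$. Summing over the four values of $t$ gives
$$\mathbb E[t^i(1+zt)^2(1+zh)]=0,\qquad i=0,1,\quad z=\pm1. \tag{9}$$
Set
$$\mu_z^A=\sigma\{(z+h)\xi+\xi'\},\qquad \mu_z^Y=\theta\sigma\{(z+h)\xi+(1-h^2)\xi'\}.$$
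Then $\delta=\sigma\xi$ and $d^Y=\theta\delta$.

A moment with an even number of $\beta$ factors is unchanged when $\theta$ changes sign. A moment with an odd total number of $\alpha$ and $\beta$ factors vanishes. Up to order three, this leaves only $\mathbb E[\beta_z\alpha_{z'}]$ and $\mathbb E[\pi_{z''}\beta_z\alpha_{z'}]$. Now
$$\mathbb E[\mu_z^Y\mu_{z'}^A\mid t]=\theta\sigma^2\{1+zz'+(z+z')h\}=2\theta\sigma^2(1+zh)\,\mathbf 1[z=z'],$$
so these moments vanish by (9). The family has order four.

*Step 4: the rates $r_2^*$ and $r_3^*$.* We treat $\mathcal W=\{\mu_s^Y\}$, with $(s,k)=(0,2)$ or $(s,k)=(-1,3)$. In both cases we set $\mu_z^Y=(z-s)\theta\delta$, so that the supplied function vanishes. The plan is to rescale a small effect, and to reweight the prior on $(t,\mu_1^A,\mu_{-1}^A)$ so that the low moments do not change.

Under the base prior $\Pi_0$, let $t$, $\delta$ and $\zeta$ be independent and uniform on $\{1/4\le|t|\le1/2\}$, $\{\sigma\le|\delta|\le2\sigma\}$ and $[-1,1]$, respectively. Put $\mu_z^A=\delta(z-1/t+\zeta)$. In the coordinates $(w,\alpha_1,\alpha_{-1})$, the support of $\Pi_0$ has nonempty interior. Rational functions of these coordinates that agree almost surely are therefore identical.

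Let $\mathcal P_m$ be the space of polynomials of degree at most $m$ in these coordinates. We have
$$\delta=\frac{Q}{2v},\qquad Q=(1-w)\alpha_1-w\alpha_{-1},\qquad v=w(1-w).$$
Define
$$V_0=\mathcal P_5,\qquad V_1=\delta\,\mathcal P_3,\qquad V_2=\operatorname{span}\{w^2\delta^2\}.$$
We need two facts about these spaces.

First, $\mathbb E_0f=0$ for every $f\in V_0\cap V_1$. Neither $w$ nor $1-w$ divides $Q$. Hence, for $g\in\mathcal P_3$, the product $\delta g$ is a polynomial only if $v$ divides $g$. Thus $f$ is a linear combination of $v\delta$, $v\delta w$ and $v\delta\alpha_{\pm1}$. The first two have mean zero because $\delta$ is symmetric and independent of $t$. By (7),
$$v\delta\alpha_z=v\delta^2\{(t-1/t)/2+\pi_z\zeta\},$$
which has mean zero because $v$ is even in $t$ and $\mathbb E_0\zeta=0$.

Second, $V_2\cap(V_0+V_1)=\{0\}$. Indeed, $vf$ is a polynomial for every $f\in V_0+V_1$, whereas $vw^2\delta^2=wQ^2/\{4(1-w)\}$ is not.

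By these two facts, for $|u|\le1/2$ there is a well-defined linear functional on $V=V_0+V_1+V_2$ that equals $(1+u)^{-j}\mathbb E_0$ on $V_j$. Since $V$ is a finite-dimensional subspace of $L^2(\Pi_0)$, this functional has a representer $\rho_u\in V$:
$$(1+u)^j\,\mathbb E_0[f\rho_u]=\mathbb E_0f,\qquad f\in V_j,\quad j=0,1,2. \tag{10}$$
The map $u\mapsto\rho_u$ is smooth, $\rho_0=1$, and the elements of $V$ are bounded on the support of $\Pi_0$. Hence $|\rho_u-1|\le C|u|$ on the support, for an absolute constant $C$. Taking $f=1$ in (10) shows that $\rho_u$ is a probability density with respect to $\Pi_0$ when $|u|$ is small.

Now let $\varepsilon=r_k^*$ and, in this step only, $\theta_*=\max\{\varepsilon,\lambda\}/16$. Define $\Pi_e^\pm$ by taking $u=\pm e/\theta_*$, the density $\rho_u$, and the effect $\theta=\theta_*(1+u)$. For $e\le c_0\varepsilon$, we have $|u|\le16c_0$.

A moment of order $l$ with $j$ factors $\beta$ equals $\theta_*^j(1+u)^j\mathbb E_0[f\rho_u]$. Here $f$ is a product of factors $\pi_z$, $\alpha_z$ and $(z-s)\pi_z\delta$, so $|f|\le1$. The moment differs from its value at $u=0$ by $\lesssim2^l\theta_*^j|u|$. By (10), it does not change at all in the following cases:

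- $j=0$ and $l\le5$, since $f\in V_0$;
- $j=1$ and $l\le3$, since $f\in V_1$;
- $j=l=2$ and $s=-1$, since then $f\in V_2$.

A moment that changes therefore has $j=0$ and $l\ge6$, or $j=1$ and $l\ge4$, or $j\ge2$ and $l\ge k$. The left side of (6) is at most a constant times
$$u^2\,(\lambda^6+\lambda^4\theta_*^2+\lambda^k\theta_*^4)=e^2\Big(\frac{\lambda^6}{\theta_*^2}+\lambda^4+\lambda^k\theta_*^2\Big)\lesssim e^2(\lambda^4+\lambda^k\varepsilon^2).$$
Since $\varepsilon\le r_4$ and $\varepsilon\le\bar r_k$, both $\lambda^4$ and $\lambda^k\varepsilon^2$ are at most $1/(K\varepsilon^{2+q})$. Also $\varepsilon\ge K^{-1/(2+q)}$, because $N_4$ and $N_k$ are at most $K$. Lemma 4 gives the lower bound $r_k^*$. ∎

**Proof of Proposition 1.** For part 1, take $\tilde m=\mathbb E[A\mid X]=m^A+t\delta$ in Lemma 1. Then $\bar H=4v\delta$, and Lemma 2 applied to $H\otimes D^R$ gives the upper bound.

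For the lower bound, let $\theta=\pm e$ and $t=\pm1/2$, and set
$$\mu_z^A=(z-t)\sigma\xi,\qquad \mu_z^Y=(z-1/t)\theta\sigma\xi.$$
Then $\alpha_z=z(1-t^2)\sigma\xi/2$, so $\mathbb E[A\mid X]=0$. By the parity argument of Step 3, the only moments of order at most two that could differ are $\mathbb E[\beta_z\alpha_{z'}]$. These vanish by (7), so the family has order three.

For part 2, rows e and f of Table 1 give the upper bounds. All families in Step 1 except the third have $\delta>0$, so their lower bounds remain valid. They cover every case except $\mathcal W=\{\mu_z^A,\mu_{-z}^Y\}$. For that case, repeat Step 2 with $w$ uniform on $\{1/4,3/4\}$ and $\delta=\sigma g_\theta(w)>0$. Choose $g_\theta$ so that
$$\theta^j\,\mathbb E[w^j(1-w)^{1-j}g_\theta(w)]=\theta_*^j\,\mathbb E[w^j(1-w)^{1-j}],\qquad j=0,1.$$
The resulting family has order two. ∎

**Proof of Theorem 2.** With $\tilde m=\tilde m^A$, Lemma 1 gives $\delta\bar H\ge\kappa^2/2$. By Lemma 2, the pair $H\otimes D^R$ attains $r_3$.

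Row c computed with $\tilde m^A$ in place of $m^A$ has means
$$\bar g^R=v\{\delta d^R-(m^A-\tilde m^A)m^R\}.$$
If $\eta\le\kappa^2/2$, then $\bar g^A\ge\kappa^4/2$ and $|\bar g^Y-\theta\bar g^A|\le\eta$, so Lemma 2 gives the bound $r_2+\eta$. For larger $\eta$, that bound holds trivially. Choosing the better of the two estimators proves the upper bound.

Theorem 1 gives the lower bound $r_2$, which suffices if $\eta\le r_2$. Otherwise, let $\varepsilon=\min\{r_3,\eta\}\ge r_2$ and $\tilde m^A=0$. Take $\theta=\pm e$, $t=\pm1/2$ and $h=-t-1/t$, and set
$$\mu_z^A=\sigma(z\xi+\theta\xi'),\qquad \mu_z^Y=\sigma\{\theta(z+h)\xi+\xi'\}.$$
Then $\delta=\sigma\xi$, $d^Y=\theta\delta$ and $|m^A|=\sigma e\le\eta$.

Among the moments of order at most two, those with a single $\alpha$ or $\beta$ factor vanish, and those of the form $\alpha\alpha$ or $\beta\beta$ are even in $\theta$. It remains to consider
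$$\mathbb E[\beta_z\alpha_{z'}]=\theta\sigma^2\,\mathbb E[\pi_z\pi_{z'}(1+zz'+z'h)].$$
For $z\ne z'$, this is zero because $vh$ is odd in $t$. For $z=z'$, it equals $\theta\sigma^2\,\mathbb E[1+t^2+th]/2=0$. The family has order three, and Lemma 4 gives the lower bound $\varepsilon$. ∎

**Proof of Theorem 3.** For the upper bound, we may assume $N_3\ge1$. Form $T^A$ and $T^Y$ from $H\otimes D^R$, with $\tilde m=\tilde m^A$ and $\varepsilon=r_3$. If $T^A\ge\kappa^4/2$, report the ratio estimator. Otherwise, report the estimator of Theorem 1 for $\mathcal W=\{m^Y\}$, computed with $\tilde m^Y$.

The identity $\bar g^Y=\theta\bar g^A$ holds for every $\tilde m^A$. By (4), the first branch therefore contributes $\lesssim r_3^2$ to the mean squared error in either scenario. If $\tilde m^Y=m^Y$, the second branch contributes $\lesssim(r_2^*)^2$. If $\tilde m^A=m^A$, then $\mathbb ET^A\ge\kappa^4$. By (3), the second branch then has probability $\lesssim r_3^2$, and its error is bounded. This proves the upper bound.

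Restricting to $\tilde m^Y=m^Y$ and $\tilde m^A=0$ gives the lower bound $r_2^*$, by Theorem 1. To obtain $r_3$, let $\tilde m^A=\tilde m^Y=0$ and $\theta_*=1/16$, and let $t=\pm\sqrt e$ with equal probabilities. Define
$$\Pi_e^+:\ (\alpha_z,\beta_z)=z\sigma\xi\,(\pi_z,\ \theta_*\pi_{-z}),\qquad \Pi_e^-:\ (\alpha_z,\beta_z)=z\sigma\xi\,(\pi_{-z},\ \theta_*\pi_z).$$
We have $m^A=0$ under $\Pi_e^+$ and $m^Y=0$ under $\Pi_e^-$. Each hypothesis in Lemma 4 thus has one working model that is correct in all strata. Since $(\pi_1/\pi_{-1}+\pi_{-1}/\pi_1)/2=(1+e)/(1-e)$, the effects are
$$\theta^\pm(e)=\theta_*\Big(\frac{1+e}{1-e}\Big)^{\pm1},$$
and they differ by at least $e/4$.

Consider a moment of order at most two. If it has no $\alpha$ or $\beta$ factor, it is common to both priors. If it has one, it vanishes. If it has two, the symmetry $t\mapsto-t$ shows that its two values agree.

Finally, under either prior a moment of order $l$ has the form $a\,2^{-l}\,\mathbb E[(1+t)^i(1-t)^{l-i}]$. The coefficient $a$ is common to both priors and satisfies $|a|\le1$, while $i$ may differ. Odd powers of $t$ have mean zero, so the expectation differs from one by at most $2^le$. Hence $G_l(e)\le2e$. The family has order three, and Lemma 4 gives the lower bound $r_3$.

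The last assertion follows because $r_3\to0$ if and only if $K=o(n^{3/2})$, and in that case $r_2^*\to0$ as well. ∎
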